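\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[a4paper,total={6in,8.6in}]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\RR}{\mathbb R}
\newcommand{\cA}{\mathscr A}
\newcommand{\cG}{\mathscr G}
\newcommand{\cH}{\mathscr H}
\newcommand{\cU}{\mathscr U}
\newcommand{\fu}{\mathfrak u}
\newcommand{\one}{\mathbf 1}
\newcommand{\bg}{\bar\gamma}

\begin{document}

\title[A noisy price signal and bounded risk aversion]{Near-optimal investment with a noisy signal of future stock prices under bounded risk aversion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An investor observes one of the two Brownian drivers of a stock price ahead of time and trades with linear temporary price impact. Bank and Dolinsky solved her problem for exponential utility and asked what happens for other preferences. We treat all utilities whose absolute risk aversion stays between two given positive constants. We give an approximate formula for the value and an explicit nearly optimal strategy, which uses neither the particular utility nor the future of the signal horizon. If the signal looks ahead by a bounded amount that stays away from zero on average, then both are accurate up to a cash amount $O(\log T)$ over the horizon $T$, while the signal is worth an amount of order $T$. The error is $O(\sqrt T)$ for any bounded look-ahead and $o(T)$ for arbitrary look-ahead. Examples show that the first two rates cannot be improved.
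\end{abstract}
\maketitle

\begin{description}
\item[Mathematical Subject Classification (2020)] 91G10, 91B16, 93E20
\item[Keywords] noisy price signals, temporary price impact, general utility, duality, online gradient descent
\end{description}

\section{Introduction}

What a forecast is worth depends on who receives it. An investor who expects to profit from future forecasts is in effect richer already. Unless her risk aversion is constant, this should influence the risks she takes today. The use of present information thus seems to be tied to the entire future flow of information.

Bank and Dolinsky \cite{BD} study a Bachelier model with temporary price impact as in \cite{AC}, in which the investor knows at time $t$ one of two independent Brownian drivers up to time $\tau(t)\ge t$. Extending the noiseless case solved in \cite{BDR}, they compute the optimal strategy and the value for exponential utility. They observe that the strategy depends on $\tau$ only through its current value, attribute this to the exponential utility, and leave other utility functions as an open problem \cite[Section~3]{BD}.

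The present paper takes up this problem for all utilities with absolute risk aversion in a given interval $[a,b]\subset(0,\infty)$. We approximate the value by a one-dimensional minimization of an explicit function, and we construct a strategy which nearly attains it. If the look-ahead $\tau(t)-t$ is bounded and persistent, in the sense of conditions (B) and (P) below, both errors are $O(\log T)$ in cash, uniformly in the utility and in the initial capital. They are $O(\sqrt T)$ without persistence and $o(T)$ without either condition. The first two rates are optimal. The strategy never uses the future of $\tau$, so under (B) and (P) planning ahead is worth at most $O(\log T)$. For $a=b$ our argument returns the exact solution of \cite{BD}. We do not identify the exact optimizer for other utilities.

Other explicit solutions for trading with signals or shifted information rely on linear-quadratic criteria \cite{NV,AN,DG} or on exponential utility \cite{D25,D26}. For general utilities, \cite{GR} proves existence of optimal strategies under superlinear frictions, and \cite{MMS} gives small-impact asymptotics for diffusion prices. The turnpike theorems of \cite{GKRX} concern frictionless markets and utilities which resemble a power at large wealth. In our setting the impact is fixed, the price is in general not a semimartingale for the investor, and her risk aversion need not converge as wealth grows.

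Our strategy applies the feedback rule of \cite{BD} with a risk aversion parameter which is revised once per period. The parameter goes down when the last profit exceeded an explicit benchmark and up when it fell short. Exceptionally large signal moves are ignored. The search for one strategy that competes with a whole family goes back to Cover \cite{Cover}. The revision is an instance of the link between Blackwell's approachability \cite{Bl} and online learning \cite{ABH}, with step sizes modelled on \cite{HAK,BHR}. Logarithmic regret is known in online linear-quadratic control \cite{AHS,FS}. Those results concern bounded disturbances, whereas we need exponential moments under Gaussian ones. The Legendre transform in our value formula is familiar from the control of shortfall probabilities \cite{HNS}.

Mathematically, the upper bound on the value starts from the dual measures of \cite{BDR,BD}. We let their risk aversion parameter react to the past, so that the logarithm of the density ends up almost constant. The lower bound combines an exact identity for each trading period with a stability estimate under a changed measure.

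Section~\ref{sec:2} sets up the model. Section~\ref{sec:3} presents and discusses the results, and Section~\ref{sec:4} proves them.

\section{Problem formulation}\label{sec:2}

We use the market of \cite{BD}. Let $W,W'$ be independent Brownian motions on a complete probability space $(\Omega,\mathscr F,\PP)$, let $T\ge2$, and let
\[
S_t=S_0+\mu t+\sigma(\gamma W'_t+\bg W_t),\qquad t\in[0,T],
\]
where $\mu\in\RR$, $\sigma>0$, $\gamma\in[-1,1]$ and $\bg=\sqrt{1-\gamma^2}$. The signal horizon $\tau:[0,T]\to[0,T]$ is nondecreasing and right-continuous with $\tau(t)\ge t$. The investor's information $\cG_t$ is generated by $(S_u)_{u\le t}$, $(W'_u)_{u\le\tau(t)}$ and the null sets. She learns $W'_s$ at time
\[
r(s):=\inf\{t\in[0,T]:\tau(t)\ge s\},
\]
and $r(s)\le t$ if and only if $s\le\tau(t)$.

The class $\cA$ consists of the $\cG$-optional turnover rates $\phi$ with $\int_0^T\phi_t^2dt<\infty$ a.s. With position $\Phi_t=\Phi_0+\int_0^t\phi_udu$ and impact parameter $\Lambda>0$, the profit is
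\begin{align*}
V^\phi_t&=\Phi_0(S_t-S_0)+\int_0^t\Big(\phi_u(S_t-S_u)-\frac\Lambda2\phi_u^2\Big)du\\
&=\int_0^t\Phi_u\,dS_u-\frac\Lambda2\int_0^t\phi_u^2du .
\end{align*}
Integrals of absolutely continuous functions against continuous paths are defined by partial integration.

Fix $0<a\le b<\infty$. Let $\cU$ be the class of utilities $U=-e^{-F}$ on $\RR$ such that
\[
a(y-x)\le F(y)-F(x)\le b(y-x)\qquad\text{for all }x<y .
\]
Up to an additive constant, $\cU$ contains every $C^2$ utility with $U'>0$ and $a\le-U''/U'\le b$. To see this, integrate $aU'\le-U''\le bU'$ over $[x,\infty)$. The class also contains nonconcave functions. For $U\in\cU$ and initial capital $x\in\RR$, maximizing expected utility is the same as the problem
\[
\text{Maximize }\ \fu(\phi):=-\log\E\big[-U(x+V_T^\phi)\big]\ \text{ over }\phi\in\cA .
\]
The certainty equivalent of $\phi$ is $F^{-1}(\fu(\phi))$. A difference $d>0$ in $\fu$ therefore corresponds to a cash amount between $d/b$ and $d/a$.

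We consider two conditions on the signal.
\begin{itemize}
\item[(B)] \emph{Bounded look-ahead:} $\tau(t)\le t+1$ for all $t$.
\item[(P)] \emph{Persistence:} $\gamma\ne0$ and $\int_u^{u+1}(\tau(t)-t)\,dt\ge\delta$ for all $u\in[0,T-2]$, where $\delta>0$ is fixed.
\end{itemize}
The bound $1$ in (B) is a choice of time unit. Taking $D$ as the unit replaces $(T,\mu,\sigma,\Lambda)$ by $(T/D,\mu D,\sigma\sqrt D,\Lambda/D)$. For $\gamma\neq0$, the continual and the periodic probing of \cite{BD} thus satisfy both conditions.

\section{Main results and their financial-economic discussion}\label{sec:3}

Put $\nu:=\mu/\sigma^2$. For $\alpha>0$ and $\rho:=\alpha\sigma^2/\Lambda$ define
\begin{align*}
h(s,\alpha)&:=\frac12\,\frac{\gamma^2\sqrt\rho}{\bg\coth(\bg\sqrt\rho\,(s-r(s)))+\tanh(\sqrt\rho\,(T-s))},\\
q(\alpha)&:=-\frac{\sigma^2}{2\sqrt\rho}\tanh(\sqrt\rho\,T)(\alpha\Phi_0-\nu)^2,\\
k(\alpha)&:=\frac{\nu^2\sigma^2T}{2}+q(\alpha)+\int_0^Th(s,\alpha)\,ds .
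\end{align*}
Expressions with $\bg=0$ or $s=r(s)$ are read as limits. The value found in \cite{BD} for the utility $-e^{-\alpha y}$ is $-e^{-k(\alpha)}$. Our formula for a general $U\in\cU$ is
\begin{equation}\label{Gamma}
\Gamma(x):=\min_{\alpha\in[a,b]}\big\{F(x+k'(\alpha))+k(\alpha)-\alpha k'(\alpha)\big\}.
\end{equation}

The strategy $\phi^*$ depends on a constant $K\ge2$. Let $n:=\lfloor T\rfloor$, $t_j:=j$ for $j<n$, and $t_n:=T$. Let $s_0:=0$ and $s_j:=\tau(t_j-)$ for $1\le j\le n$. Period $j$ consists of the trading times $[t_j,t_{j+1})$ and the signal times $(s_j,s_{j+1}]$.

\smallskip\noindent
\emph{Screening the signal.} Let $X_u:=\sigma\gamma W'_u+\mu\gamma^2u$ and $R:=K\sqrt{\log T}$. On $(s_j,s_{j+1}]$ put $\chi_u:=1$ up to the first time at which $|X_u-X_{s_j}|=R$, and $\chi_u:=0$ afterwards. The retained signal, and the noise variance when it is known up to time $s$, are
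\[
M_s:=\int_0^s\chi_u\,dX_u,\qquad v_s(u):=\sigma^2\big(1-\gamma^2\chi_u\one_{\{u\le s\}}\big).
\]

\smallskip\noindent
\emph{Trading.} In period $j$ the investor uses a parameter $\alpha_j\in[a,b]$ and trades at the rate
\begin{equation}\label{rule}
\phi^*_t=\frac1\Lambda\int_t^{\tau(t)}y_t(u)\,dM_u+y_t'(t)\Big(\Phi^*_t-\frac{\nu}{\alpha_j}\Big).
\end{equation}
Here $y_t$ solves $\Lambda y''=\alpha_jv_{\tau(t)}\,y$ on $[t,T]$ with $y(t)=1$ and $y'(T)=0$.

\smallskip\noindent
\emph{Revising the parameter.} Let $k_j(\alpha):=\int_{s_j}^{s_{j+1}}h(s,\alpha)ds$ and $\kappa_j:=\min_{[a,b]}(-k_j'')$. Let $\Delta V_j$ be the increment of $V^{\phi^*}$ over $[t_j,t_{j+1}]$. Start from $\alpha_0:=a$ and $\eta_{-1}:=1/(KR^2)$, and set
\begin{equation}\label{update}
\frac1{\eta_j}:=\frac1{\eta_{j-1}}+\kappa_j+\eta_{j-1},\qquad
\alpha_{j+1}:=\operatorname{proj}_{[a,b]}\big(\alpha_j-\eta_j(\Delta V_j-k_j'(\alpha_j))\big).
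\end{equation}

The process $\phi^*$ belongs to $\cA$. It depends neither on $U\in\cU$ nor on $x$, and $\phi^*_t$ involves $\tau$ only through its restriction to $[0,t]$.

\begin{Theorem}\label{thm:1}
There are constants $K$ and $C$ depending only on $\mu,\sigma,\gamma,\Lambda,\Phi_0,a,b$, with $C$ depending also on $\delta$ in part \textup{(i)}, such that the following holds for all $T\ge2$, $U\in\cU$ and $x\in\RR$.
\begin{enumerate}
\item[(i)] Under \textup{(B)} and \textup{(P)},
\[
\Gamma(x)-C\log T\le\fu(\phi^*)\le\sup_{\phi\in\cA}\fu(\phi)\le\Gamma(x)+C\log T .
\]
\item[(ii)] Under \textup{(B)} alone, the same holds with $\sqrt T$ in place of $\log T$.
\item[(iii)] Let $\tau$ be arbitrary and $1\le D\le T/2$. Let $\phi^{*,D}$ be the strategy of part \textup{(ii)} for the horizon $\tau(t)\wedge(t+D)$, with $D$ as the time unit. Then
\[
\Gamma(x)-\frac{CT}D-C_D\sqrt T\le\fu(\phi^{*,D})\le\sup_{\phi\in\cA}\fu(\phi)\le\Gamma(x)+C\sqrt T,
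\]
where $C_D$ depends in addition on $D$. If $D$ tends to infinity slowly enough with $T$, the errors are $o(T)$, uniformly in $\tau$, $U$ and $x$.
\item[(iv)] If $a=b$, then $\sup_\phi\fu(\phi)=\Gamma(x)$ for every $\tau$, and the unique maximizer is \eqref{rule} with $R=\infty$.
\end{enumerate}
\end{Theorem}

The rates in (i) and (ii) are optimal, both for a strategy which has to serve all of $\cU$ and for the formula \eqref{Gamma}.

\begin{Theorem}\label{thm:2}
Let $a<b$. Suppose either that $\gamma\ne0$, $\tau(t)=(t+1)\wedge T$ and $\ell_T:=\log T$, or that $\mu\ne0$, $\tau(t)=t$ and $\ell_T:=\sqrt T$. Then there are $c,C>0$, independent of $T$, such that every $\phi\in\cA$ satisfies
\begin{equation}\label{sharp}
\sup_{\alpha\in[a,b]}\big\{k(\alpha)+\log\E e^{-\alpha V^\phi_T}\big\}\ge c\,\ell_T-C .
\end{equation}
Moreover, for each $T$ there is a concave $U\in\cU$ for which, at $x=0$, we have $\sup_\phi\fu(\phi)\le\Gamma(0)-c\,\ell_T+C$.
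\end{Theorem}

We turn to the interpretation. First, part (iv) is the theorem of \cite{BD}. If no part of the window $[t,\tau(t)]$ is screened out and $\Delta=\tau(t)-t$, then $y_t(t+u)=\Upsilon_t(\Delta-u)/\Upsilon_t(\Delta)$ for $0\le u\le\Delta$, where
\[
\Upsilon_t(u)=\bg\cosh(\bg\sqrt\rho\,u)+\tanh(\sqrt\rho\,(T-\tau(t)))\sinh(\bg\sqrt\rho\,u).
\]
Partial integration turns \eqref{rule} into the feedback rule of \cite[Theorem~3.1]{BD}, with one correction. The forecast for time $t+u$ receives the weight $\Upsilon_t'(\Delta-u)$, which is printed there as $\Upsilon_t'(u)$. Our proofs do not rely on that theorem.

Second, the value does couple wealth with future information. If $F$ is differentiable, an interior minimizer in \eqref{Gamma} with $k''(\alpha)\neq0$ solves
\[
\alpha=F'(x+k'(\alpha)).
\]
Risk aversion is thus evaluated at the initial capital plus an allowance $k'(\alpha)$ for all future trading. Under (B) and (P), the signal raises $k$ by an amount of order $T$, and by \eqref{minmax} below it raises $\Gamma$ by an amount of the same order.

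Third, the investor can nevertheless do without planning. Suppose that $\tau$ is random, independent of $(W,W')$, and satisfies (B) and (P) almost surely with a fixed $\delta$. She can run $\phi^*$ while watching $\tau$ unfold, without knowing its law. Conditioning on $\tau$ in part (i) gives
\[
\E\,U\big(x+\tfrac{2C}{a}\log T+V_T^{\phi^*}\big)\ge\E\,U(x+V_T^\phi)
\]
for all $U\in\cU$ and $x$, even if the competitor $\phi$ knows all of $\tau$ at time $0$.

Finally, the revision of the parameter cannot be dropped. In the first setting of Theorem~\ref{thm:2}, the rule of \cite{BD} with a fixed $\beta\in[a,b]$ costs an investor with constant risk aversion $\alpha\in[a,b]$ at least $c(\alpha-\beta)^2(T-5)$. This follows from \eqref{gap} and \eqref{sep} below.

\section{Proof}\label{sec:4}

Section~\ref{s:simp} removes the drift and separates signal from noise. Section~\ref{s:det} solves the deterministic problems used in both bounds. Sections~\ref{s:dual} and~\ref{s:steer} prove the upper bounds of Theorem~\ref{thm:1}, and Section~\ref{s:primal} proves the lower bounds. Section~\ref{s:sharp} proves Theorem~\ref{thm:2}.

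The positive constants $c,C$ may change from line to line. They do not depend on $T,\tau,U,x$, nor on $K$ until $K$ is fixed in Lemma~\ref{l:primal}. All risk aversion parameters lie in $I:=[a/2,2b]$. We write $g:=\sigma^2\gamma^2$ and $\bar g:=\sigma^2\bg^2$.

\subsection{Simplification of the setting}\label{s:simp}

Define $\tilde\PP$ by
\begin{equation}\label{tilde}
\frac{d\PP}{d\tilde\PP}=\exp\Big(\nu(S_T-S_0)-\frac{\nu^2\sigma^2T}2\Big).
\end{equation}
Under $\tilde\PP$, the processes $\tilde W'_t=W'_t+\nu\sigma\gamma t$ and $\tilde W_t=W_t+\nu\sigma\bg t$ are independent Brownian motions. By L\'evy's theorem, so are $B'$ and $B$ given by
\begin{align*}
dB'&=\chi\,d\tilde W'+(1-\chi)(\bg\,d\tilde W'-\gamma\,d\tilde W),\\
dB&=\chi\,d\tilde W+(1-\chi)(\gamma\,d\tilde W'+\bg\,d\tilde W).
\end{align*}
We have $S=S_0+M+N$ with $dM=\sigma\gamma\chi\,dB'$ and $dN=\sqrt{v_T}\,dB$. The process $\chi$ is adapted to $B'$, because it switches off when $|\sigma\gamma(B'_u-B'_{s_j})|$ reaches $R$. Let
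\[
\cH_j:=\sigma(B'_u,\,u\le s_j)\vee\sigma(B_u,\,u\le t_j).
\]
By induction, $\alpha_j$ and $\Phi^*_{t_j}$ are $\cH_j$-measurable.

We always have $t_j\le s_j$. If $t\in[t_j,t_{j+1})$ then $\tau(t)\in[s_j,s_{j+1}]$, and if $s\in(s_j,s_{j+1}]$ then $r(s)\in[t_j,t_{j+1}]$. Under (B), with $s_{-1}:=0$,
\begin{equation}\label{grid}
s_{j-1}\le t_j\le s_j\le t_j+1,\qquad s_{j+1}\le t_j+2 .
\end{equation}

\subsection{The deterministic variational problems}\label{s:det}

In this subsection the paths of $\chi$ and $M$ are fixed. Write $\|\cdot\|$ for the norm of the Sobolev space $H^1$ on the interval at hand. Let $H^1_t$ be the space of $f\in H^1[0,T]$ which vanish on $[0,t]$. For $\alpha\in I$ put
\[
\langle f,\tilde f\rangle_{t,s}:=\int_t^T\Big(\frac\Lambda\alpha f'\tilde f'+v_sf\tilde f\Big)du .
\]
The Green function $G_s=G_s^\alpha\in H^1_{r(s)}$ is defined by
\[
\langle G_s,f\rangle_{0,s}=f(s)\qquad\text{for all }f\in H^1_{r(s)}.
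\]
We denote its right derivative by $G_s'$.

\begin{Lemma}\label{l:green}
We have $G_s\ge0$, $|G_s'|\le\alpha/\Lambda$ and
\begin{equation}\label{Geq}
\frac\Lambda\alpha G_s'(t)=\one_{\{t<s\}}-\int_t^Tv_sG_s\,du,\qquad r(s)\le t<T .
\end{equation}
Under \textup{(B)}, $\|G_s\|\le C$ and
\begin{equation}\label{decay}
G_s(u)\le Ce^{-c|u-s|}.
\end{equation}
If $\chi=1$ on $(r(s),s)$, then $h=h(s,\alpha)$ satisfies
\begin{equation}\label{hG}
\begin{gathered}
h=\frac g2G_s(s),\qquad \partial_\alpha h=\frac{g\Lambda}{2\alpha^2}\int_0^T(G_s')^2du,\\
h-\alpha\partial_\alpha h=\frac g2\int_0^Tv_sG_s^2du .
\end{gathered}
\end{equation}
\end{Lemma}

\begin{proof}
Equation \eqref{Geq} is the integrated form of the definition. Testing with the negative part of $G_s$ gives $G_s\ge0$. Hence $G_s'(r(s))\ge0$, so that $\int v_sG_s\le1$ and $|G_s'|\le\alpha/\Lambda$. On $[s,T]$ the function $G_s$ is a multiple of $\cosh(\sqrt\rho(T-u))$. Under (B) we also have $G_s(s)\le\alpha/\Lambda$ and $G_s(u)=0$ for $u\le s-1$. This gives the two bounds.

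If $\chi=1$ on $(r(s),s)$, then $G_s$ is there a multiple of $\sinh(\bg\sqrt\rho(u-r(s)))/\bg$. The jump $-\alpha/\Lambda$ of $G_s'$ at $s$ determines $G_s(s)$ and gives the first identity in \eqref{hG}. The second follows by differentiating $\frac12G_s(s)=\max_f\{f(s)-\frac12\langle f,f\rangle_{0,s}\}$ in $\alpha$. The third follows from $G_s(s)=\langle G_s,G_s\rangle_{0,s}$.
\end{proof}

For $t\le s$ and $\Phi\in\RR$, the \emph{plan} for $(t,s,\alpha,\Phi)$ is the unique maximizer $\psi$ of
\begin{equation}\label{J}
J_{t,s}(f):=\int_t^sf\,dM-\frac12\langle f,f\rangle_{t,s}
\end{equation}
over $f\in H^1[t,T]$ with $f(t)=\alpha\Phi-\nu$. It is characterized by its initial value and by
\begin{equation}\label{EL}
\langle\psi,f\rangle_{t,s}=\int_t^sf\,dM\qquad\text{for all }f\in H^1_t .
\end{equation}
The plan for $(0,0,\alpha,\Phi_0)$ is
\[
\psi_0(u)=(\alpha\Phi_0-\nu)\frac{\cosh(\sqrt\rho(T-u))}{\cosh(\sqrt\rho\,T)} .
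\]
Direct integration gives $J_{0,0}(\psi_0)=q(\alpha)$ and
\begin{equation}\label{q}
\begin{aligned}
q'(\alpha)&=-\Phi_0\sigma^2\int_0^T\psi_0\,du+\frac\Lambda{2\alpha^2}\int_0^T(\psi_0')^2du,\\
\frac{\nu^2\sigma^2T}2+q(\alpha)-\alpha q'(\alpha)&=\frac{\sigma^2}2\int_0^T(\psi_0+\nu)^2du .
\end{aligned}
\end{equation}

\begin{Lemma}\label{l:plan}
Let $\psi$ be the plan for $(t,s,\alpha,\Phi)$, and let $y_t$ be as in \eqref{rule} with parameter $\alpha$.
\begin{enumerate}
\item[(a)] The plan is $C^1$ and is a multiple of $\cosh(\sqrt\rho(T-u))$ on $[s,T]$. If $s=\tau(t)$, then
\[
\frac{\psi'(t)}\alpha=\frac1\Lambda\int_t^sy_t\,dM+y_t'(t)\Big(\Phi-\frac\nu\alpha\Big).
\]
\item[(b)] We have $|\int_t^{\tau(t)}y_t\,dM|\le\sup_{[t,\tau(t)]}|M-M_t|$ and $-C\le y_t'(t)\le0$. Under \textup{(B)}, $y_t'(t)\le-c$ for $t\le T-2$.
\item[(c)] Let $s\le t+2$ and $z:=1+|\Phi|+\sup_{[t,s]}|M-M_t|$. Then $\psi\in H^1[t,T]$ is $C$-Lipschitz in $\Phi$ and $Cz$-Lipschitz in $\alpha$. The maximal value of \eqref{J} is $Cz^2$-Lipschitz in $\alpha$.
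\end{enumerate}
\end{Lemma}

\begin{proof}
(a) Condition \eqref{EL} says that $\frac\Lambda\alpha\psi'(u)=M_s-M_{u\wedge s}-\int_u^Tv_s\psi$. This gives the first two claims. Taking $f=y_t-1$ in \eqref{EL} yields $\langle\psi,y_t\rangle_{t,s}=\int_t^sy_t\,dM-\frac\Lambda\alpha\psi'(t)$. By the equation for $y_t$, the left side equals $-\frac\Lambda\alpha y_t'(t)\psi(t)$.

(b) The function $y_t$ is positive and nonincreasing, so partial integration gives the first bound. Moreover,
\[
-\frac\Lambda\alpha y_t'(t)=\min\{\langle f,f\rangle_{t,\tau(t)}:f(t)=1\}.
\]
The choice $f(u)=e^{t-u}$ bounds this from above. Under (B) we have $v_{\tau(t)}=\sigma^2$ on $(t+1,t+2)$. The lower bound then follows from $f(t)^2\le C\int_t^{t+2}(f')^2+C\int_{t+1}^{t+2}f^2$.

(c) Write $f(u)=(\alpha\Phi-\nu)e^{t-u}+f_0(u)$ with $f_0\in H^1_t$. Poincar\'e's inequality on $[t,s]$, together with $v_s=\sigma^2$ on $(s,T]$, gives $\langle f_0,f_0\rangle_{t,s}\ge c\|f_0\|^2$. As a function of $f_0$, the functional \eqref{J} has quadratic, linear and constant parts bounded in norm by $C$, $Cz$ and $Cz^2$. Their derivatives in $\alpha$ obey the same bounds, and the linear part is $C$-Lipschitz in $\Phi$. Inverting the quadratic part gives the claims.
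\end{proof}

\begin{Lemma}\label{l:h}
The function $h(s,\cdot)$ is concave. Under \textup{(B)}, $k_j$, $|k_j'|$ and $|k_j''|$ are bounded by $C$ on $I$. Under \textup{(B)} and \textup{(P)}, $-k_{j-1}''-k_j''\ge c$ on $I$ for $1\le j\le n-3$.
\end{Lemma}

\begin{proof}
Let $\Delta=s-r(s)>0$ and $\theta=T-s$. The partial fraction expansions of $\coth$ and $\tanh$ give $h=\gamma^2/(2m(\rho))$ with
\[
m(\rho)=\frac1{\Delta\rho}+\frac2\Delta\sum_{i\ge1}\frac1{\rho+(i\pi/(\bg\Delta))^2}+\frac2\theta\sum_{i\ge0}\frac1{\rho+((i+\frac12)\pi/\theta)^2}.
\]
The first sum is absent if $\bg=0$, and the second if $\theta=0$. Write $m=\sum_iw_ix_i$ with $w_i>0$, $x_i=1/(\rho+\lambda_i)$ and $\lambda_i\ge0$. Then
\[
-(1/m)''=m^{-3}\sum_{i,l}w_iw_lx_ix_l(x_i-x_l)^2\ge0 .
\]
The upper bounds follow from $1/m\le\Delta\rho$, $|m'|\le m/\rho$ and $m''\le2m/\rho^2$.

Now let $\Delta\le1\le\theta$. At least $\theta$ of the numbers $(i+\frac12)\pi/\theta$ lie in $[1,1+2\pi]$, so the corresponding terms have total weight at least $2$. Pairing them with the term $1/(\Delta\rho)$ bounds the double sum below by $c/\Delta$. Since $m\le C/\Delta$, we get $-\partial^2_\alpha h\ge c\gamma^2\Delta^2$. By \eqref{grid} and Fubini's theorem,
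\[
\int_{s_{j-1}}^{s_{j+1}}(s-r(s))\,ds\ge\int_j^{j+1}(\tau(t)-t)\,dt\ge\delta .
\]
Here $s_{j+1}\le T-1$ and $s_{j+1}-s_{j-1}\le3$, so the Cauchy--Schwarz inequality completes the proof.
\end{proof}

By \eqref{update}, $\eta_j$ decreases and $\eta_j^{-2}\ge\eta_{j-1}^{-2}+2$. Together with Lemma~\ref{l:h} this gives
\begin{equation}\label{steps}
\sum_{j<n}\eta_j\le C\sqrt T\ \text{ always},\qquad\sum_{j<n}\eta_j\le C\log T\ \text{ under (B) and (P)}.
\end{equation}

\subsection{Duality}\label{s:dual}

Here and in Section~\ref{s:steer} we take $R=\infty$, so that $\chi\equiv1$. Fix $\alpha\in[a,b]$ and $\cH_j$-measurable parameters $\beta_j\in I$. Put $\beta(s):=\beta_j$ on $(s_j,s_{j+1}]$ and $G_s:=G_s^{\beta(s)}$. Starting from the plan $\psi_0$ for $(0,0,\alpha,\Phi_0)$, solve the $H^1$-valued linear equation
\begin{equation}\label{SDE}
d\psi_s=G_s\,de_s,\qquad de_s:=dM_s+g\chi_s\psi_s(s)\,ds .
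\end{equation}
In period $j$ we use the filtration $\cH_j\vee\sigma(B'_u,u\le s)$. For fixed $T$ the coefficients are bounded, so there is a unique strong solution. Define
\begin{equation}\label{L}
\begin{aligned}
L_j:={}&\int_{s_j}^{s_{j+1}}\Big(\psi_s(s)\,dM_s+\frac g2\chi_s\psi_s(s)^2ds\Big)\\
&+\int_{t_j}^{t_{j+1}}\Big(\psi_{s_{j+1}}(u)\,dN_u+\frac12v_T(u)\psi_{s_{j+1}}(u)^2du\Big).
\end{aligned}
\end{equation}
We keep $\chi$ in these two formulas for later use.

We claim that $\E_{\tilde\PP}[e^{-L_j}\mid\cH_j]=1$. Given $\cH_j$ and $B'$, the factor coming from the second integral is a Gaussian exponential with mean one. For the first factor, stop when $\|\psi_s\|$ reaches a large level. Under the measure defined by the stopped exponential, the stopped $\psi$ is a martingale with bounded quadratic variation. The conditional entropies of the stopped exponentials are therefore bounded uniformly in the level. This gives uniform integrability and proves the claim.

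Let $d\QQ:=\exp(-\sum_jL_j)\,d\tilde\PP$. Note that $\psi_T(u)=\psi_{\tau(u)}(u)$, since $G_s(u)=0$ for $s>\tau(u)$. By Girsanov's theorem, applied period by period,
\[
\hat B'_s:=B'_s+\sigma\gamma\int_0^s\psi_u(u)\,du,\qquad\hat B_t:=B_t+\sigma\bg\int_0^t\psi_T(u)\,du
\]
are independent $\QQ$-Brownian motions, and $e=\sigma\gamma\hat B'$. Solving for $B'$ and $B$, again period by period, shows that $\psi_{\tau(t)}$ and $\cG_t$ are measurable with respect to the completion $\hat\cG_t$ of $\sigma(\hat B'_u,u\le\tau(t))\vee\sigma(\hat B_u,u\le t)$.

\begin{Lemma}\label{l:profit}
Let $\phi^\QQ_t:=\psi_0'(t)/\alpha+\int_0^{\tau(t)}\beta(w)^{-1}G_w'(t)\,de_w$. For every $\phi\in\cA$,
\[
\E_\QQ V_T^\phi=q'(\alpha)+\E_\QQ\sum_jk_j'(\beta_j)-\frac\Lambda2\,\E_\QQ\int_0^T(\phi_t-\phi^\QQ_t)^2dt .
\]
\end{Lemma}

\begin{proof}
Let $s=\tau(t)$. Since $\psi$ is a $\QQ$-martingale, also when $\hat B$ is given,
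\begin{align*}
\E_\QQ[S_T-S_t\mid\hat\cG_t]&=e_s-e_t-g\int_t^T\psi_{u\wedge s}(u)\,du-\bar g\int_t^T\psi_s(u)\,du\\
&=-\sigma^2\int_t^T\psi_0\,du+\int_0^s\Big(\one_{\{t<w\}}-\int_t^Tv_wG_w\,du\Big)de_w .
\end{align*}
By \eqref{Geq} this equals $\Lambda\phi_t^\QQ$. If $\E_\QQ\int\phi^2dt<\infty$, we obtain
\[
\E_\QQ V_T^\phi=-\Phi_0\sigma^2\int_0^T\psi_0\,du+\frac\Lambda2\E_\QQ\int_0^T\big((\phi_t^\QQ)^2-(\phi_t-\phi_t^\QQ)^2\big)dt .
\]
As $G_w'(t)=0$ for $w>\tau(t)$, It\^o's isometry, \eqref{hG} and \eqref{q} give the claim. If $\E_\QQ\int\phi^2dt=\infty$, both sides of the claim are $-\infty$, because $V_T^\phi+\frac\Lambda4\int\phi^2dt$ has a $\QQ$-integrable upper bound.
\end{proof}

Let $Z:=d\QQ/d\PP$ and $\vartheta_s:=\psi_s+\nu$. By \eqref{tilde} and \eqref{L}, $\log Z=\sum_j\lambda_j$ with the $\cH_{j+1}$-measurable variables
\begin{align*}
\lambda_j:={}&\int_{s_j}^{s_{j+1}}\Big(\frac g2\vartheta_u(u)^2du-\sigma\gamma\vartheta_u(u)\,d\hat B'_u\Big)\\
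&+\int_{t_j}^{t_{j+1}}\Big(\frac{\bar g}2\vartheta_T(u)^2du-\sigma\bg\vartheta_T(u)\,d\hat B_u\Big).
\end{align*}
Put $\lambda^0_j:=\frac g2\int_{s_j}^{s_{j+1}}\vartheta_0^2du+\frac{\bar g}2\int_{t_j}^{t_{j+1}}\vartheta_0^2du$ and $E_j(\beta):=k_j(\beta)-\beta k_j'(\beta)$. By \eqref{q},
\begin{equation}\label{ent}
k(\alpha)-\alpha k'(\alpha)=\sum_j\big(\lambda_j^0+E_j(\alpha)\big).
\end{equation}

\begin{Lemma}\label{l:var}
For $0\le i<l\le n$ let $\Xi_{i,l}:=\sum_{j=i}^{l-1}(\lambda_j-\lambda_j^0-E_j(\beta_j))$. Then $\E_\QQ\Xi_{0,n}=0$. Under \textup{(B)},
\[
|\E_\QQ\Xi_{i,l}|\le C,\qquad\E_\QQ\Xi_{i,l}^2\le C(l-i).
\]
For arbitrary $\tau$ and $\beta_j\equiv\alpha$, we have $\E_\QQ|\Xi_{0,n}|\le C\sqrt T$.
\end{Lemma}

\begin{proof}
It\^o's formula gives
\[
\vartheta_s(u)^2=\vartheta_0(u)^2+2\int_0^s\vartheta_w(u)G_w(u)\,de_w+g\int_0^sG_w(u)^2dw .
\]
Let $m_w(u):=g\one_{\{u>w\}}\one_{(s_i,s_l]}(u)+\bar g\one_{(t_i,t_l]}(u)$. By the stochastic Fubini theorem and \eqref{hG}, $\Xi_{i,l}$ is the sum of the stochastic integrals in $\lambda_i,\dots,\lambda_{l-1}$ and of
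\[
\int_0^T\!\Big(\int_0^T\!m_w\vartheta_wG_w\,du\Big)de_w+\frac g2\int_0^T\!\!\int_0^T\!\big(m_w-\one_{(s_i,s_l]}(w)v_w\big)G_w^2\,du\,dw .
\]
The last term vanishes for $(i,l)=(0,n)$, which gives the first claim.

Under (B), the integrand of the last term vanishes unless the segment between $u$ and $w$ meets $[t_i,t_i+1]\cup[t_l,t_l+1]$. By \eqref{decay} this term is bounded by $C$. Also by \eqref{decay}, $\E_\QQ\vartheta_w(u)^2\le C$, and the $de_w$-integrand has $L^2(\QQ)$-norm at most $Ce^{-c\operatorname{dist}(w,[t_i,t_l])}$. Hence each stochastic integral has variance at most $C(l-i)$.

For $(i,l)=(0,n)$ this argument uses only \eqref{decay}. If $\bg>0$, the explicit form of $G_s$ shows that \eqref{decay} holds for every $\tau$. If $\bg=0$, only the values $G_w(u)$ with $u\ge w$ occur, and these satisfy \eqref{decay} for $w\le T-1$. So the part of $\log Z$ accrued on $[0,T-1]$ has variance at most $CT$. By \eqref{hG}, the remaining part has $L^1(\QQ)$-norm at most
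\[
C+C\,\E_\QQ\int_{T-1}^T\vartheta_u(u)^2du\le C+C\int_{T-1}^Th(s,\alpha)\,ds .
\]
Since $\coth y\ge1/y$, we have for all $\gamma$ and $\tau$
\begin{equation}\label{last}
\int_{T-1}^Th(s,\alpha)\,ds\le\int_{T-1}^T\frac{C\,ds}{T^{-1}+T-s}\le C\log T .
\end{equation}
This proves the last claim.
\end{proof}

Write $\QQ^\alpha$ and $\phi^\alpha$ for $\QQ$ and $\phi^\QQ$ when $\beta_j\equiv\alpha$. Then $\E_{\QQ^\alpha}\log Z=k(\alpha)-\alpha k'(\alpha)$. Jensen's inequality gives
\begin{equation}\label{jensen}
-\log\E e^{-\beta V_T^\phi}\le\beta\,\E_{\QQ^\alpha}V_T^\phi+k(\alpha)-\alpha k'(\alpha),\qquad\beta>0 .
\end{equation}
For $\beta=\alpha$, Lemma~\ref{l:profit} turns this into
\begin{equation}\label{gap}
k(\alpha)+\log\E e^{-\alpha V_T^\phi}\ge\frac{\alpha\Lambda}2\,\E_{\QQ^\alpha}\int_0^T(\phi_t-\phi^\alpha_t)^2dt .
\end{equation}

\subsection{Construction of a nearly optimal dual measure}\label{s:steer}

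Under $\QQ^\alpha$ the variable $\log Z$ may fluctuate on the scale $\sqrt T$. A persistent signal allows us to cancel these fluctuations at little cost.

\begin{Lemma}\label{l:steer}
Let $\alpha\in[a,b]$. Put $\ell_T:=\log T$ under \textup{(B)} and \textup{(P)}, and $\ell_T:=\sqrt T$ otherwise. The $\beta_j$ can be chosen so that
\[
\E_\QQ\big|\log Z-k(\alpha)+\alpha k'(\alpha)\big|\le C\ell_T,\qquad\sup_{\phi\in\cA}\E_\QQ V_T^\phi\le k'(\alpha)+C\ell_T .
\]
\end{Lemma}

\begin{proof}
By Lemmas~\ref{l:profit} and~\ref{l:var}, the choice $\beta_j\equiv\alpha$ gives these bounds with $\sqrt T$. So assume (B), (P) and $n\ge16$.

Divide the periods into consecutive groups as follows. As long as at least $16$ periods remain, the next group takes half of them, rounded down. The last group takes the rest. The group sizes $n_0,\dots,n_m$ satisfy $n_i\ge8$, $n_{i-1}\le3n_i$ and $n_m\le15$, and $m\le C\log T$.

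Let $k^{(i)}$ and $E^{(i)}$ be the sums of $k_j$ and $E_j$ over group $i$. Let $\Xi^{(i)}$ be the variable of Lemma~\ref{l:var} for this group. By Lemma~\ref{l:h},
\[
(E^{(i)})'(\beta)=-\beta\,(k^{(i)})''(\beta)\ge cn_i\qquad\text{on }I .
\]
Thus $E^{(i)}(\beta)-E^{(i)}(\alpha)$, $\beta\in I$, takes every value in $[-c_1n_i,c_1n_i]$ for some constant $c_1>0$. In group $0$ use $\beta^{(0)}:=\alpha$. In group $i\ge1$ use the parameter $\beta^{(i)}$ for which
\[
d_i:=E^{(i)}(\beta^{(i)})-E^{(i)}(\alpha)=\operatorname{proj}_{[-c_1n_i,c_1n_i]}\big(-\Xi^{(i-1)}\big).
\]
This parameter is known at the start of the group. Both $|\Xi^{(i-1)}+d_i|$ and $n_i(\beta^{(i)}-\alpha)^2$ are at most $C(\Xi^{(i-1)})^2/n_i$. By Lemma~\ref{l:var} their expectations are bounded by $C$, and hence so is $|\E_\QQ d_i|$.

By \eqref{ent},
\[
\log Z-k(\alpha)+\alpha k'(\alpha)=\Xi^{(m)}+\sum_{i=1}^m\big(\Xi^{(i-1)}+d_i\big),
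\]
which gives the first bound. The derivative of $(k^{(i)})'+E^{(i)}/\alpha$ at $\beta$ equals $(1-\beta/\alpha)(k^{(i)})''(\beta)$. Therefore
\[
(k^{(i)})'(\beta^{(i)})-(k^{(i)})'(\alpha)\le-d_i/\alpha+Cn_i(\beta^{(i)}-\alpha)^2 .
\]
Taking expectations and summing over $i$, we obtain the second bound from Lemma~\ref{l:profit}.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:1}\textup{(i)--(iii)}]
Let $\alpha$ attain the minimum in \eqref{Gamma}, put $H:=k(\alpha)-\alpha k'(\alpha)$, and take $\QQ$ from Lemma~\ref{l:steer}. Suppose that $\fu(\phi)>-\infty$ and let
\[
Y:=\fu(\phi)-F(x+V_T^\phi)-\log Z .
\]
Then $\E_\QQ e^Y=1$, so $\E_\QQ Y^+\le1$. As $F^{-1}$ is increasing and $a^{-1}$-Lipschitz,
\[
x+V_T^\phi\ge F^{-1}(\fu(\phi)-H)-\frac1a\big(Y^++|\log Z-H|\big).
\]
Taking $\QQ$-expectations gives $F^{-1}(\fu(\phi)-H)\le x+k'(\alpha)+C\ell_T$. Hence $\fu(\phi)\le\Gamma(x)+bC\ell_T$.
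\end{proof}

\subsection{Analysis of the primal strategy}\label{s:primal}

We return to a general $R\le\infty$ and write $\Phi$ and $V$ for the position and profit of $\phi^*$. Let $\Theta_j(\alpha)$ be the maximal value of \eqref{J} for $(t_j,s_j,\alpha,\Phi_{t_j})$. Thus $\Theta_0=q$ and $\Theta_n=0$.

In period $j$ we now \emph{restart} equation \eqref{SDE} in $H^1[t_j,T]$. We take $\psi_{s_j}$ to be the plan for $(t_j,s_j,\alpha_j,\Phi_{t_j})$ and use $G_s=G_s^{\alpha_j}$. Write $\bar\psi_j$ for the solution at $s=s_{j+1}$, and define $L_j$ by \eqref{L} with $\psi_{s_{j+1}}=\bar\psi_j$. As before, $\E_{\tilde\PP}[e^{-L_j}\mid\cH_j]=1$.

\begin{Lemma}\label{l:id}
For every $\tau$ we have $\bar\psi_j=\alpha_j\Phi-\nu$ on $[t_j,t_{j+1}]$. On $[t_{j+1},T]$, the function $\bar\psi_j$ is the plan for $(t_{j+1},s_{j+1},\alpha_j,\Phi_{t_{j+1}})$. Moreover,
\begin{equation}\label{id}
\begin{aligned}
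L_j+\nu(S_{t_{j+1}}-S_{t_j})={}&\alpha_j\Delta V_j+\Theta_{j+1}(\alpha_j)-\Theta_j(\alpha_j)\\
&-\frac g2\int_{s_j}^{s_{j+1}}\chi_sG_s(s)\,ds .
\end{aligned}
\end{equation}
\end{Lemma}

\begin{proof}
Let $t\ge t_j$ and $f\in H^1_t$. As long as $r(s)\le t$,
\[
d\langle\psi_s,f\rangle_{t_j,s}=f(s)\,de_s-g\chi_s\psi_s(s)f(s)\,ds=f(s)\,dM_s .
\]
Since $\psi_{s_j}$ satisfies \eqref{EL}, it follows that
\begin{equation}\label{EL2}
\langle\psi_s,f\rangle_{t_j,s}=\int_{t_j}^sf\,dM\qquad\text{for all }f\in H^1_{r(s)\vee t_j}.
\end{equation}
For each $s$ the exceptional null set can be chosen independent of $f$, by separability. So $\psi_{\tau(t)}$ is a plan on $[t,T]$ for $t\in[t_j,t_{j+1})$, and $\bar\psi_j$ is a plan on $[t_{j+1},T]$.

For $t\in[t_j,t_{j+1})$ and small $\varepsilon\ge0$,
\[
(\bar\psi_j-\psi_{\tau(t)})(t+\varepsilon)=\int_{\tau(t)}^{\tau(t+\varepsilon)}G_s(t+\varepsilon)\,de_s .
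\]
The integrand is at most $C\varepsilon$ and $\tau$ is right-continuous, so this is $o(\varepsilon)$ in probability. Hence $\bar\psi_j(t)=\psi_{\tau(t)}(t)$, and $\bar\psi_j'(t)=\psi'_{\tau(t)}(t+)$ for almost every $t$. By Lemma~\ref{l:plan}(a), the function $(\bar\psi_j+\nu)/\alpha_j$ solves the linear differential equation \eqref{rule} on $[t_j,t_{j+1}]$. It therefore equals $\Phi$ there, which proves the first two claims.

View $f\mapsto\int_{t_j}^sf\,dM$ as a martingale with values in the dual of $H^1$. It\^o's product rule gives
\begin{align*}
d\int_{t_j}^s\psi_s\,dM&=\psi_s(s)\,dM_s+\Big(\int_{t_j}^sG_s\,dM\Big)de_s+g\chi_sG_s(s)\,ds,\\
d\,\tfrac12\langle\psi_s,\psi_s\rangle_{t_j,s}&=\langle\psi_s,G_s\rangle_{t_j,s}\,de_s+\frac g2\chi_s\big(G_s(s)-\psi_s(s)^2\big)ds .
\end{align*}
The $de_s$-terms agree by \eqref{EL2}. Subtracting and integrating, we get
\[
J_{t_j,s_{j+1}}(\bar\psi_j)=\Theta_j(\alpha_j)+\int_{s_j}^{s_{j+1}}\!\Big(\psi_s(s)\,dM_s+\frac g2\chi_s\big(\psi_s(s)^2+G_s(s)\big)ds\Big).
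\]
On the other hand, splitting \eqref{J} at $t_{j+1}$ and using $dM=dS-dN$ gives
\begin{align*}
J_{t_j,s_{j+1}}(\bar\psi_j)={}&\alpha_j\Delta V_j-\nu(S_{t_{j+1}}-S_{t_j})+\Theta_{j+1}(\alpha_j)\\
&-\int_{t_j}^{t_{j+1}}\Big(\bar\psi_j\,dN+\frac12v_T\bar\psi_j^2du\Big).
\end{align*}
Comparing the two expressions proves \eqref{id}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:1}\textup{(iv)}]
Let $R=\infty$ and $\alpha_j\equiv\alpha$. Summing \eqref{id} and using \eqref{hG} and \eqref{tilde}, we find $\E e^{-\alpha V_T}=e^{-k(\alpha)}$. By \eqref{gap}, this strategy is the unique optimizer and equals $\phi^\alpha$. Finally, $\Gamma(x)=F(x)+k(a)$ if $a=b$.
\end{proof}

Now \eqref{jensen} with $\phi=\phi^\beta$ gives $k(\beta)\le k(\alpha)+(\beta-\alpha)k'(\alpha)$, so $k$ is concave on $[a,b]$. We deduce that
\begin{equation}\label{minmax}
\Gamma(x)=\min_{y\in\RR}\max_{\alpha\in[a,b]}\{F(x+y)+k(\alpha)-\alpha y\}.
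\end{equation}
Indeed, for $y=k'(\alpha)$ the maximum is attained at $\alpha$. For $y\ge k'(a)$ it is attained at $a$ and is nondecreasing in $y$. For $y\le k'(b)$ it is attained at $b$ and is nonincreasing in $y$.

The next lemma is the main estimate.

\begin{Lemma}\label{l:primal}
Assume \textup{(B)}. For a sufficiently large constant $K$ and all $\beta\in[a,b]$,
\[
k(\beta)+\log\E e^{-\beta V_T}\le C\Big(\log T+\sum_{j<n}\eta_j\Big).
\]
\end{Lemma}

\begin{proof}
Let $\E^*$ denote expectation under $\exp(-\sum_jL_j)\,d\tilde\PP$. Let $A_j$ be the event that $\chi$ switches off in period $j$. Put $f_j(\alpha):=\alpha\Delta V_j-k_j(\alpha)$, $\nabla_j:=f_j'(\alpha_j)$ and
\[
z_j:=1+\sup_{[t_j,t_{j+1}]}|\Phi|+\sup_{[t_j,s_{j+1}]}|M-M_{t_j}| .
\]

\emph{Step 1: reduction to a regret.} By \eqref{tilde}, $\E e^{k(\beta)-\beta V_T}=\E^*e^{\mathscr R}$, where
\[
\mathscr R=\sum_jL_j+\nu(S_T-S_0)+q(\beta)-\sum_jf_j(\beta).
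\]
The term $\frac g2\int\chi_sG_s(s)ds$ in \eqref{id} is nonnegative. Outside $A_{j-1}\cup A_j$ it equals $k_j(\alpha_j)$, by \eqref{grid} and \eqref{hG}. As $k_j$ and $q$ are bounded,
\begin{align*}
\mathscr R\le{}&C+\sum_j\big(f_j(\alpha_j)-f_j(\beta)\big)\\
&+\sum_{j\le n-2}\big(\Theta_{j+1}(\alpha_j)-\Theta_{j+1}(\alpha_{j+1})\big)+C\sum_j\one_{A_j}.
\end{align*}
We treat the first sum as in \cite{HAK,BHR}. Since $f_j''\ge\kappa_j$ and the projection in \eqref{update} is a contraction,
\[
f_j(\alpha_j)-f_j(\beta)\le\frac{(\alpha_j-\beta)^2-(\alpha_{j+1}-\beta)^2}{2\eta_j}+\frac{\eta_j}2\nabla_j^2-\frac{\kappa_j}2(\alpha_j-\beta)^2 .
\]
Sum by parts, using $\eta_j^{-1}-\eta_{j-1}^{-1}-\kappa_j=\eta_{j-1}$. For the second sum use Lemma~\ref{l:plan}(c) and $|\alpha_{j+1}-\alpha_j|\le\eta_j|\nabla_j|$. The result is
\begin{equation}\label{regret}
\mathscr R\le CKR^2+C\sum_j\eta_j\big(1+\nabla_j^2+z_j^2|\nabla_j|\big)+C\sum_j\one_{A_j}.
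\end{equation}

\emph{Step 2: bounds within a period.} By \eqref{grid} and the screening, $M$ oscillates by at most $4R$ on $[t_j,s_{j+1}]$. By Lemma~\ref{l:plan}(b), equation \eqref{rule} has forcing bounded by $CR$. Its rate of mean reversion is nonnegative, and is at least $c$ on $[0,T-2]$. Hence
\begin{equation}\label{zR}
z_j\le CR,\qquad\eta_jz_j^2\le C/K .
\end{equation}
The same lemma gives $|\phi_t^*|\le Cz_j$ in period $j$. Put
\begin{align*}
\zeta_j&:=\int_{t_j}^{t_{j+1}}\Phi\,(dN+v_T\bar\psi_j\,du),\\
\xi_j&:=1+\frac{|\zeta_j|}{z_j}+\sup_{s\in[s_j,s_{j+1}]}\big(|e_s-e_{s_j}|+\|\psi_s-\psi_{s_j}\|\big).
\end{align*}
Since $\Delta V_j=\zeta_j+\int\Phi\,dM-\int(v_T\Phi\bar\psi_j+\frac\Lambda2(\phi^*)^2)du$, we have
\begin{equation}\label{grad}
|\nabla_j|\le Cz_j(z_j+\xi_j).
\end{equation}

The variable $\xi_j$ is $\cH_{j+1}$-measurable. We claim that, for a constant $c_0>0$,
\begin{equation}\label{subG}
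\E^*\big[e^{c_0\xi_j^2}\bigm|\cH_j\big]\le2 .
\end{equation}
Under the new measure, and given $\cH_j$ and $B'$ up to $s_{j+1}$, the variable $z_j$ is known and $\zeta_j$ is centered Gaussian with variance at most $2\sigma^2z_j^2$. Given $\cH_j$, both $e-e_{s_j}$ and $\psi-\psi_{s_j}$ are continuous martingales with quadratic variation at most $C$. For such a martingale $Y$ with values in a Hilbert space, It\^o's formula shows that $\cosh(\lambda\|Y\|)e^{-\lambda^2\langle Y\rangle/2}$ is a supermartingale for each $\lambda>0$. So $\sup\|Y\|$ has Gaussian tails, and \eqref{subG} follows.

\emph{Step 3: stability across periods.} For $j<n$ define
\[
|f|_j^2:=\int_j^T\big(1+\min(u-j,4)\big)\big(f^2+(f')^2\big)du .
\]
This norm is equivalent to $\|\cdot\|$ on $H^1[t_j,T]$, and it controls the supremum norm because $T-t_j\ge1$. Let $p_j$ be the $|\cdot|_j$-norm of the plan with which period $j$ starts. Then $p_0\le C$.

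Beyond $j+2$, the function $\bar\psi_j$ is a multiple of $\cosh(\sqrt\rho(T-u))$. For $j\le n-2$ we thus have
\[
|\bar\psi_j|_j^2\le C\int_j^{(j+3)\wedge T}\big(\bar\psi_j^2+(\bar\psi_j')^2\big)du\le C\big(|\bar\psi_j|_j^2-|\bar\psi_j|_{j+1}^2\big).
\]
Hence $|\bar\psi_j|_{j+1}\le\theta_0|\bar\psi_j|_j\le\theta_0p_j+C\xi_j$ for a constant $\theta_0<1$. By Lemmas~\ref{l:id} and~\ref{l:plan}(c), together with \eqref{zR} and \eqref{grad}, the restart changes the plan in norm by at most
\[
Cz_j\eta_j|\nabla_j|\le\frac CK(z_j+\xi_j).
\]
From $\alpha_j\Phi=\bar\psi_j+\nu$, from $dM_s=de_s-g\chi_s\psi_s(s)ds$ and from \eqref{grid}, we get
\[
z_j\le C(p_j+\xi_j+p_{j-1}+\xi_{j-1}),
\]
where terms with index $-1$ are zero. Altogether,
\[
p_{j+1}\le\Big(\theta_0+\frac CK\Big)p_j+\frac CKp_{j-1}+C(\xi_j+\xi_{j-1}).
\]
For large $K$, the coefficients of $p_j$ and $p_{j-1}$ add up to at most $(1+\theta_0)/2$. Iteration gives $p_j\le C\sum_{i\le j}\theta^{2(j-i)}\xi_i$ for a constant $\theta<1$. Consequently,
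\begin{equation}\label{stab}
z_j+\xi_j\le C\max_{i\le j}\theta^{j-i}\xi_i .
\end{equation}

\emph{Step 4: the exponential moment.} Let $\omega(y):=y^2\min(y^2,R^2)$. By \eqref{zR}, \eqref{grad} and \eqref{stab},
\[
1+\nabla_j^2+z_j^2|\nabla_j|\le Cz_j^2(z_j+\xi_j)^2\le C\sum_{i\le j}\theta^{2(j-i)}\omega(\xi_i).
\]
On $A_j$ we have $z_j\ge R/2$, so $\theta^{j-i}\xi_i\ge cR$ for some $i\le j$. For a given $i$, this happens for at most $C\xi_i\one_{\{\xi_i\ge cR\}}$ indices $j$. Since $\eta_j$ decreases, \eqref{regret} becomes
\[
\mathscr R\le CKR^2+\sum_iY_i,\qquad Y_i:=C\eta_i\omega(\xi_i)+C\xi_i\one_{\{\xi_i\ge cR\}} .
\]
As $\eta_iR^2\le1/K$, we have $Y_i\le c_0\xi_i^2/2+C$ for large $K$. The inequalities $e^{Y}\le1+Ye^Y$ and $\omega(y)\le y^4$, together with \eqref{subG}, now give
\[
\E^*[e^{Y_i}\mid\cH_i]\le1+C\eta_i+Ce^{-cR^2}.
\]
Fix $K$ so large that, in addition, $e^{-cR^2}=T^{-cK^2}\le1/T$. Successive conditioning yields $\log\E^*e^{\mathscr R}\le CK^3\log T+C\sum_i\eta_i+C$.
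\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:1}\textup{(i)--(iii)}]
By \eqref{minmax}, every $\phi\in\cA$ satisfies
\begin{equation}\label{reduce}
\fu(\phi)\ge\Gamma(x)-\log\E\max_{\alpha\in[a,b]}e^{k(\alpha)-\alpha V_T^\phi}.
\end{equation}
Assume (B), so that $|k'|\le CT$. Take a grid in $[a,b]$ which contains $a$ and $b$, has mesh at most $1/T$ and has at most $CT$ points. Between two neighbouring points, $k$ varies by at most $C$ and $e^{-\alpha V_T}$ is monotone in $\alpha$. The maximum in \eqref{reduce} is therefore at most $C$ times the sum over the grid. Lemma~\ref{l:primal} and \eqref{steps} give (i) and (ii).

For (iii), let $k^D$ be the function $k$ for the horizon $\tau(t)\wedge(t+D)$. It is unaffected by the change of time unit, and it is obtained by replacing $s-r(s)$ with $(s-r(s))\wedge D$. Since $1\le\coth y\le1+1/y$, this lowers $h(s,\alpha)$ by at most $C/D$ for $s\le T-1$. With \eqref{last} we get $k-k^D\le CT/D+C\log T$. Insert this into \eqref{reduce} and apply the preceding argument to $k^D$ and $\phi^{*,D}$.
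\end{proof}

\subsection{Optimality of the rates}\label{s:sharp}

We now prove Theorem~\ref{thm:2}.

\smallskip\noindent
\emph{The logarithmic rate.} Let $\gamma\ne0$ and $\tau(t)=(t+1)\wedge T$. We use Le Cam's two-point method. Take $R=\infty$. For $\alpha\in[a,b]$ let $\psi^\alpha$, $e^\alpha$ and $\Phi^\alpha$ be the processes with constant parameter $\alpha$. By Lemma~\ref{l:id} the restarts then have no effect, so the constructions of Sections~\ref{s:dual} and~\ref{s:primal} coincide. These processes are affine in $W'$ and jointly Gaussian under each $\QQ^\alpha$. Fix $\alpha,\beta\in[a,b]$ and write $\|\cdot\|_2$ for the norm of $L^2(\QQ^\alpha)$.

By \eqref{decay}, the variables $\Phi_t^\alpha$, $\psi^\alpha_s(s)$ and $\sup_{[t,\tau(t)]}|M-M_t|$ are bounded in this norm. By its explicit form, $y_t\in C^1[t,t+1]$ is $C$-Lipschitz in the parameter. So on $[0,T-2]$ the difference $\Phi^\alpha-\Phi^\beta$ solves a linear equation with rate of mean reversion at least $c$ and forcing of norm at most $C|\alpha-\beta|$. On $[r(s),T]$, the function $\psi_s^\alpha$ is the plan for $(r(s),s,\alpha,\Phi^\alpha_{r(s)})$. With Lemma~\ref{l:plan}(c) we obtain, for $t\le T-2$ and $s\le T-1$,
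\begin{equation}\label{close}
\|\Phi_t^\alpha-\Phi_t^\beta\|_2+\|\psi_s^\alpha(s)-\psi_s^\beta(s)\|_2\le C|\alpha-\beta| .
\end{equation}
Let $1\le t\le T-4$. By \eqref{close} and Girsanov's theorem, the relative entropy of $\QQ^\alpha$ with respect to $\QQ^\beta$ on $\cH_{\lfloor t\rfloor+1}$, and hence on $\cG_t$, is at most $Ct(\alpha-\beta)^2$.

Next we show that the two strategies are separated:
\begin{equation}\label{sep}
\operatorname{Var}_{\QQ^\alpha}(\phi_t^\alpha-\phi_t^\beta)\ge c(\alpha-\beta)^2,\qquad1\le t\le T-4 .
\end{equation}
For $s\in(t,t+1]$, the coefficient of $de^\alpha_s$ in $\phi^\alpha_t$ is
\[
\frac{(G_s^\alpha)'(t)}\alpha=\frac1\Lambda\cdot\frac{\cosh(\bg\sqrt\rho(t+1-s))}{\cosh(\bg\sqrt\rho)}\cdot\frac1{1+\tanh(\sqrt\rho(T-s))\tanh(\bg\sqrt\rho)/\bg}.
\]
The middle factor is nonincreasing in $\alpha$ and at least $c$. The last factor has $\alpha$-derivative at most $-c$. So the coefficients for $\alpha$ and $\beta$ differ by at least $c|\alpha-\beta|$.

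Since $de_s^\beta=de_s^\alpha+g(\psi_s^\beta(s)-\psi_s^\alpha(s))ds$, we can write $\phi_t^\alpha-\phi_t^\beta=Y_0+Y_1+Y_2$ for any $\varepsilon\in(0,1)$. Here $Y_0$ depends only on $W'$ up to time $t+1-\varepsilon$. The term $Y_1$ is a Wiener integral against $e^\alpha$ over $[t+1-\varepsilon,t+1]$. It is independent of $Y_0$ and satisfies $\|Y_1\|_2\ge c\sqrt\varepsilon\,|\alpha-\beta|$. The drift term over this interval satisfies $\|Y_2\|_2\le C\varepsilon|\alpha-\beta|$ by \eqref{close}. A small constant $\varepsilon$ gives \eqref{sep}.

Now let $\alpha\le(a+b)/2$ and $\beta=\alpha+c_1/\sqrt t$, with a small constant $c_1\le(b-a)/2$. By Pinsker's inequality, $\QQ^\alpha$ and $\QQ^\beta$ have total variation distance at most $1/4$ on $\cG_t$. By \eqref{sep}, the Gaussian variable $\phi_t^\alpha-\phi_t^\beta$ has modulus at least $c/\sqrt t$ with $\QQ^\alpha$-probability at least $1/2$. Integrating against the minimum of the two measures on $\cG_t$, we get for every $\phi\in\cA$
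\[
\E_{\QQ^\alpha}(\phi_t-\phi_t^\alpha)^2+\E_{\QQ^\beta}(\phi_t-\phi_t^\beta)^2\ge c/t .
\]
Integration over $\alpha$ and $t$ gives
\[
\int_a^b\E_{\QQ^\alpha}\int_0^T(\phi_t-\phi^\alpha_t)^2dt\,d\alpha\ge c\log T-C .
\]
Together with \eqref{gap}, this proves \eqref{sharp}.

\smallskip\noindent
\emph{The square root rate.} Let $\mu\ne0$ and $\tau(t)=t$. Then $h=0$ and $S$ is a $(\tilde\PP,\cG)$-martingale, so $\E_{\tilde\PP}V_T^\phi\le0$ for all $\phi\in\cA$. Put $Y:=\nu(S_T-S_0)$ and let $m\ge0$ be the left side of \eqref{sharp}. By \eqref{tilde}, $\E_{\tilde\PP}e^{Y-\alpha V_T^\phi}\le e^{m+C}$ for $\alpha\in\{a,b\}$. Jensen's inequality then gives $\E_{\tilde\PP}(Y-\alpha V_T^\phi)^+\le m+C$. Since
\[
V_T^\phi\ge\max(Y/a,Y/b)-\sum_{\alpha\in\{a,b\}}\frac1\alpha(Y-\alpha V_T^\phi)^+,
\]
we obtain $0\ge(a^{-1}-b^{-1})|\nu|\sigma\sqrt{T/(2\pi)}-C(m+1)$. This is \eqref{sharp}.

\smallskip\noindent
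\emph{The value formula.} In either case take $F(y):=\min_{\alpha\in[a,b]}(\alpha y-k(\alpha))$. Then $U=-e^{-F}$ is concave and belongs to $\cU$, and $\Gamma(0)=0$ by \eqref{minmax}. For $x=0$ and every $\phi\in\cA$, inequality \eqref{sharp} gives
\[
\fu(\phi)=-\log\E\max_{\alpha\in[a,b]}e^{k(\alpha)-\alpha V_T^\phi}\le-c\,\ell_T+C .
\]
This completes the proof of Theorem~\ref{thm:2}.\qed

\end{document}
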